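# A Nonconvex Overlapped Nuclear Norm Has No Spurious Local Minima with $O(rn^{d/2})$ Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

The overlapped nuclear norm needs $\Theta(rn^{d-1})$ Gaussian measurements to recover an order-$d$ tensor of side $n$ and multilinear rank $r$. Nonconvex variants often do better in experiments, but their guarantees for local solutions have not improved on this order. We show that discounting the leading singular values of each unfolding gives a polynomial improvement. For $d\ge3$, $r\lesssim n^{1/(d-1)}$ and $rn^{d/2}\lesssim m\lesssim n^{d-1}$ measurements, the true tensor is the only local minimizer, and every other critical point is a strict saddle. The exponent $d/2$ is the conjectured limit for efficient algorithms. The result holds for all low-rank tensors at once, has no logarithmic factor or condition number, and is stable under Gaussian noise. A reweighted least squares method with rotation steps finds the tensor from any feasible starting point in polynomial time. We also prove that spurious critical points exist in this regime, so second-order information is necessary.

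## 1. Introduction

A standard way to learn a low-rank tensor is to penalize the singular values of its $d$ unfoldings. The convex choice is the overlapped nuclear norm. It succeeds with $O(rn^{d-1})$ Gaussian measurements (Tomioka et al., 2011), and this order is necessary (Mu et al., 2014). The tensor itself has only $O(rn+r^d)$ degrees of freedom.

Yao et al. (2022) replace the nuclear norms by nonconvex penalties that are milder on large singular values. They give an efficient solver and observe much lower errors than with the convex norm. However, their bound for critical points has the same form as the convex bound, and so does not explain the gain. The basic question remains: *can a nonconvex overlapped penalty recover tensors that the convex one cannot, without becoming hard to minimize?*

In this paper, we answer it positively. We give weight $w\ll1$ to the $k\asymp r$ largest singular values of each unfolding, and weight $1$ to the others. With $m\gtrsim rn^{d/2}$ measurements, this penalty has no spurious local minimum (Theorem 6). For third-order tensors, the requirement drops from $rn^2$ to $rn^{3/2}$. Table 1 compares it with earlier bounds.

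**Table 1.** Gaussian measurements for exact recovery. Here $\kappa$ is the condition number of the tensor.

| method | measurements | guarantee |
|---|---|---|
| overlapped nuclear norm (Tomioka et al., 2011) | $rn^{d-1}$ | convex |
| square norm (Mu et al., 2014) | $r^{\lfloor d/2\rfloor}n^{\lceil d/2\rceil}$ | convex |
| regularized gradient descent, $d=3$ (Han et al., 2022) | $rn^{3/2}\kappa^4$ | from a spectral start |
| scaled gradient descent, $d=3$ (Tong et al., 2022) | $r^{3/2}n^{3/2}\kappa^2$ | from a spectral start |
| this paper | $rn^{d/2}$ | all local minimizers |

The proof has three ingredients:

1. With so few measurements, the trailing singular values at a wrong critical point are positive and nearly equal.
2. The weight $w$ prevents most of the $k$ leading directions from fitting noise.
3. Rotating these idle directions towards the missing signal decreases the objective at second order.

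### Difference with Yao et al. (2022)

That work studies entry sampling, assumes restricted strong convexity, and bounds all critical points. We study Gaussian measurements, the model in which the sharp convex bounds above were proved. Our sample sizes are too small for a statement about all critical points (Proposition 9). Our penalty lies between the nuclear norm and the truncated nuclear norm, both of which they consider.

### Notation

The order $d\ge3$ is fixed. Tensors lie in $(\mathbb R^n)^{\otimes d}\cong\mathbb R^N$, where $N=n^d$. The mode-$i$ unfolding of $X$ is $X_{\langle i\rangle}$, and $\sigma_b(\cdot)$ is the $b$th largest singular value. A tensor has rank at most $r$ if all its unfoldings do. A matrix $B$ attached to mode $i$ acts by $(BX)_{\langle i\rangle}=BX_{\langle i\rangle}$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\|\cdot\|_*$ for the nuclear norm. The constants $c,C>0$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $d$. A critical point is a point whose Fréchet subdifferential contains $0$. Every local minimizer is critical.

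## 2. Related Works

### 2.1 Low-Rank Matrix Learning

The truncated nuclear norm is due to Hu et al. (2013), and weighted nuclear norms are studied by Gu et al. (2017). Loh and Wainwright (2015) control all critical points of nonconvex penalties under restricted strong convexity. Factored matrix recovery has a benign landscape at the sample sizes where convex recovery works (Bhojanapalli et al., 2016; McRae and Zhang, 2026). Building a descent direction from spare rank is an idea from the Burer–Monteiro literature (Burer and Monteiro, 2005), and we use a version of it.

### 2.2 Low-Rank Tensor Learning

Luo and Zhang (2024) give low-degree evidence that efficient tensor regression needs order $n^{d/2}$ samples. The known algorithms that attain this order start from a spectral method on the unfoldings (Han et al., 2022; Tong et al., 2022), as in tensor PCA (Montanari and Richard, 2014; Hopkins et al., 2015). We show that the same spectral statistic appears in the Hessian of the penalty. A smaller sample size is stated by Cai et al. (2020) for a specially initialized method. That statement lies below the low-degree barrier, does not concern landscapes, and is not used here.

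The closest landscape result is by Frandsen and Ge (2022), for Tucker decomposition of a fully observed tensor. In tensor PCA, plain local search on the likelihood falls polynomially short of spectral methods (Ben Arous et al., 2020). Homotopy or averaging can close that gap (Anandkumar et al., 2017; Das and Schramm, 2026). Our result needs neither.

### 2.3 Iteratively Reweighted Least Squares

We use the quadratic majorization behind reweighted least squares (Fornasier et al., 2011; Mohan and Fazel, 2012). Krämer (2021) applies it to sums of log-determinants of unfoldings. He proves convergence results for stationary points and global minimizers, and observes recovery from very few measurements.

## 3. Proposed Model

We observe $y=AT+\sigma e$. Here $T$ has rank at most $r$, the matrix $A\in\mathbb R^{m\times N}$ has independent $\mathcal N(0,1)$ entries, and $e\sim\mathcal N(0,I_m)$ is independent of $A$. Let $w_b=w$ for $b\le k$ and $w_b=1$ for $b>k$. We minimize

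$$F(X)=\frac1{2\lambda}\|AX-y\|^2+R(X),\qquad R(X)=\sum_{i=1}^d\sum_{b=1}^n w_b\,\sigma_b(X_{\langle i\rangle}).\tag{1}$$

When $\lambda=0$, the first term stands for the constraint $AX=y$.

**Assumption 1.** Let

$$\mu=\frac m{kn^{d-1}},\qquad \varepsilon=\frac{kn^{d/2}}m+\sqrt{\frac kn}.$$

For a sufficiently small constant $c_0=c_0(d)$,

$$k^{d-1}\le n,\qquad 1\le r\le c_0k,\qquad m\le c_0n^{d-1},\qquad \varepsilon\le c_0^2,\qquad \varepsilon\mu/c_0\le w\le c_0\sqrt\mu .$$

The choice $w=\sqrt{\varepsilon\mu}$ is always allowed. It is of order $n^{-1/4}$ when $d=3$. In the range $m\le c_0n^{d-1}$, the convex program fails with high probability for each nonzero tensor (Mu et al., 2014). If more measurements are available, the surplus can be discarded.

Assumption 1 is in force from now on, and the constants $c,C$ do not depend on $c_0$. All results hold on a single event of probability at least $1-e^{-n}$, given in Lemma 11. This event does not depend on $T$, $\sigma$, $\lambda$ or $w$.

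### 3.1 Structure of Critical Points

Choose an orthonormal basis $(o_{i,b})_{b\le n}$ in each mode, and call $X[i,b]=o_{i,b}^\top X_{\langle i\rangle}$ a *row* of $X$. Entries $X_a$, for $a\in\{1,\dots,n\}^d$, refer to the product basis. Given *scales* $s_{i,b}\ge0$, define

$$S_i=\sum_bs_{i,b}\,o_{i,b}o_{i,b}^\top,\qquad P_i=\sum_{b\le k}o_{i,b}o_{i,b}^\top,\qquad \Pi=P_1\cdots P_d,\qquad s=\max_{i,\;b>k}s_{i,b}.$$

Let $P_i^\perp=I-P_i$, and call the range of $\Pi$ the *core*. Let $K$ be the diagonal operator with $K_a=(\sum_i1/s_{i,a_i})^{-1}$, where $K_a=0$ if one of these scales vanishes.

**Lemma 1.** *For $\eta\ge0$, let $R_\eta(X)=\sum_{i,b}w_b(\sigma_b(X_{\langle i\rangle})^2+\eta^2)^{1/2}$. For all bases and all positive scales,*

$$R_\eta(X)\le\sum_{i,b}w_b\big(\|X[i,b]\|^2+\eta^2\big)^{1/2}\le\frac12\langle X,K^{-1}X\rangle+\frac12\sum_{i,b}\Big(w_b^2s_{i,b}+\frac{\eta^2}{s_{i,b}}\Big).\tag{2}$$

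*The first bound is tight for the ordered left singular vectors. The second is tight when $w_bs_{i,b}=(\|X[i,b]\|^2+\eta^2)^{1/2}$.*

*Proof.* The function $x\mapsto\min_\pi\sum_bw_b(x_{\pi(b)}+\eta^2)^{1/2}$, with the minimum over permutations, is symmetric and concave. The vector of squared row norms is a convex combination of permutations of the squared singular values. This gives the first bound. The second is the AM–GM inequality. ∎

The next definition covers both exact critical points and the approximate ones met by our algorithm.

**Definition 2.** A *stationary system* consists of bases, scales, tensors $X,Y^1,\dots,Y^d$ and a vector $z$ such that, with $Y=\sum_iY^i$:

- **(S1)** $X=S_iY^i$ for all $i$, $\;Y=A^\top z$, and $y=AX+\lambda z$.
- **(S2)** $\|Y^i[i,b]\|\le w_b$ and $\|X[i,b]\|\ge w_bs_{i,b}-2s/n$ for all $i,b$.
- **(S3)** If all scales are positive, then $\|P_iY^i_{\langle i\rangle}\|_{\rm op}\le w$, and $o^\top Y^i_{\langle i\rangle}X_{\langle i\rangle}^\top o\ge-ws$ for all unit vectors $o$.

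Let $F_O$ be the convex function obtained from (1) by replacing $R$ with $\sum_{i,b}w_b\|X[i,b]\|$.

**Lemma 3.** *Suppose that $X$ minimizes $F_O$ and has orthogonal rows in each mode. Then $X$ belongs to a stationary system with $s_{i,b}=\|X[i,b]\|/w_b$. This applies to every critical point of $F$, with its ordered singular bases.*

*Proof.* Convex optimality gives $z$ and subgradients $Y^i$ with $\sum_iY^i=A^\top z$ and $y=AX+\lambda z$. The row $Y^i[i,b]$ equals $X[i,b]/s_{i,b}$ if $s_{i,b}>0$, and has norm at most $w_b$ otherwise. This gives (S1) and (S2), and orthogonality gives (S3). At a critical point of $F$, Lemma 1 shows that $F_O\ge F$, with equality at that point. Hence the point is critical for the convex function $F_O$. ∎

**Proposition 4.** *Every stationary system has $n^{d-1}\|z\|^2\le2d^2$. If $s>0$, then $n^{d-1}\|z\|^2\ge1/2$, and there is $s_0\in[s/2,s]$ such that, for each $i$,*

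$$s/2\le s_{i,b}\le s\ \ (b>k),\qquad s_{i,b}>s/w\ \ (b\le k),\qquad \sum_{b>k}(s_{i,b}-s_0)^2\le Cks^2.$$

*Sketch; the proof is in Appendix B.1.* Every tensor in the range of $A^\top$ has nearly isotropic unfoldings, and couples different modes like an expander. Stationarity forces the scales of different modes to agree along this coupling. Hence the trailing scales are nearly constant.

### 3.2 Descent by Rotation

Consider a stationary system with $s>0$. By (S1), $X=KY$. Split

$$K_1=K(I-\Pi)+2s\Pi,\qquad X_1=K_1Y,\qquad X_0=X-X_1.$$

Proposition 4 gives $K_a\le s$ off the core and $K_a\ge s/(dw)$ on it. Hence $\frac s{2d}I\preceq K_1\preceq2sI$. Both $K-K_1\succeq0$ and $X_0$ are supported on the core.

For a skew-symmetric matrix $\Omega$ acting on one mode, set

$$K_1(t)=e^{t\Omega}K_1e^{-t\Omega},\qquad H(t)=AK_1(t)A^\top+\lambda I,\qquad g(t)=y-Ae^{t\Omega}X_0,$$

$$z(t)=H(t)^{-1}g(t),\qquad X(t)=e^{t\Omega}X_0+K_1(t)A^\top z(t),\qquad h(t)=g(t)^\top z(t).$$

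Then $z(0)=z$, $X(0)=X$ and $y=AX(t)+\lambda z(t)$. Let $K(t)=e^{t\Omega}Ke^{-t\Omega}$. Applying $(u+v)^2/(p+q)\le u^2/p+v^2/q$ entrywise in the rotated basis gives

$$\lambda\|z(t)\|^2+\langle X(t),K(t)^{-1}X(t)\rangle\le\langle Y,(K-K_1)Y\rangle+h(t),\tag{3}$$

with equality at $t=0$. By (2), decreasing $h$ therefore decreases a majorant of the objective.

**Proposition 5.** *For every stationary system with $s>0$, at least one of the following holds.*

- (a) *$\sigma>0$ and $\|X-T\|^2\le C(\varepsilon+w^2/\mu)\sigma^2$.*
- (b) *For some mode and some $\Omega$ with $\|\Omega\|^2\le2r$, we have $h''(0)\le-\varepsilon k\mu s$.*

*Sketch; the proof is in Appendix B.2.* As $K_1$ is close to a multiple of the identity, $z$ is nearly proportional to the residual $A(T-X_0)+\sigma e$. At least half of the leading directions in each mode carry almost no mass. We rotate some of them towards the column space of $P_i^\perp T_{\langle i\rangle}$. The resulting curvature is a quadratic statistic of $A^\top z$, and it detects $P_i^\perp T$ once $m\gg kn^{d/2}$.

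### 3.3 Statistical Guarantees

We call a critical point a *strict saddle* if $R$ is smooth near it and the Hessian of $F$ has a negative eigenvalue. When $\lambda=0$, this means the Hessian of $R$ restricted to $\ker A$.

**Theorem 6.** *Under Assumption 1, with probability at least $1-e^{-n}$, the following holds simultaneously for all $T$ of rank at most $r$ and all $\sigma,\lambda\ge0$. Every critical point $X$ of $F$ is a strict saddle or satisfies*

$$\|X-T\|^2\le C\Big(\varepsilon+\frac{w^2}\mu\Big)\sigma^2+\Big(\frac{4d^2\lambda^2}{mn^{d-1}}-\sigma^2\Big)_+.\tag{4}$$

*In particular, every local minimizer satisfies (4).*

*Proof.* Take the stationary system of Lemma 3. If $s=0$, then $X$ has rank at most $k$, and $\lambda z=A(T-X)+\sigma e$. Property (G1) of Lemma 11 and Proposition 4 give

$$\tfrac m2\big(\|X-T\|^2+\sigma^2\big)\le\lambda^2\|z\|^2\le2d^2\lambda^2/n^{d-1},$$

which implies (4).

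If $s>0$ and (4) fails, then Proposition 5(b) holds. By Proposition 4, each unfolding has full rank and $\sigma_k>\sigma_{k+1}$. So $R$ is analytic near $X$. By (2) and (3), $F(X(t))\le F(X)+\frac12(h(t)-h(0))$. Criticality forces $h'(0)=0$. The Hessian in the direction $\dot X(0)$ is then at most $h''(0)/2<0$. ∎

Since $F$ is coercive, it has a minimizer. Taking $k=\lceil r/c_0\rceil$ and $w=\sqrt{\varepsilon\mu}$ gives the following two corollaries.

**Corollary 7.** *Let $n\ge C$, $r\le cn^{1/(d-1)}$ and $Crn^{d/2}\le m\le cn^{d-1}$. With probability at least $1-e^{-n}$, every $T$ of rank at most $r$ is the unique local minimizer of $R$ on $\{X:AX=AT\}$. All other critical points are strict saddles.*

**Corollary 8.** *In the same setting, let $\sigma>0$ and $0\le\lambda\le\sigma\sqrt{mn^{d-1}}/(2d)$. Then every local minimizer of $F$ satisfies*

$$\|X-T\|^2\le C\sigma^2\big(rn^{d/2}/m+\sqrt{r/n}\big).$$

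*For $d=3$, the bound is $C\sigma^2rn^{3/2}/m$.*

In these two corollaries, $c$ and $C$ absorb $c_0$. The convex rate $\sigma^2rn^{d-1}/m$ does not give consistency anywhere in this range.

The saddles in Corollary 7 cannot be removed from the statement.

**Proposition 9.** *Let $\sigma=\lambda=0$. For every nonzero $T$ of rank one, $F$ has a critical point $X$ with $R(X)\ge2R(T)$.*

The proof is in Appendix B.3.

## 4. Extension: Polynomial-Time Local Search

The absence of spurious minima does not by itself give an efficient algorithm. We now give one for $\sigma=\lambda=0$.

Given a feasible $X^0$ and an accuracy $\delta>0$, multiply $y$, $X^0$ and $T$ by $n^{d+2}/\delta$. After this rescaling, put $\Lambda=n+\|X^0\|$ and $\zeta=\Lambda^{-C_1}$, for a large constant $C_1=C_1(d)$.

**Algorithm 1.** Start from $X'=X^0$ and repeat the following steps.

1. Take the ordered singular bases of $X'$, and set $s_{i,b}=(\sigma_b(X'_{\langle i\rangle})^2+1)^{1/2}/w_b$. If $s\le n$, return $X'$ in the original units.
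2. Compute $z=(AKA^\top)^{-1}y$ and $X=KA^\top z$.
3. If $\|X-X'\|>\zeta$, set $X'\leftarrow X$.
4. Otherwise, minimize $h''(0)$ over the modes and over skew-symmetric $\Omega$ with $\|\Omega\|=1$. Set $X'\leftarrow X(t)$, where $t\in\{\zeta,-\zeta\}$ gives the smaller $h(t)$.

As $h''(0)$ is a quadratic form in $\Omega$, step 4 is an eigenvector computation. Each iteration thus consists of standard linear algebra of size polynomial in $n$, which we assume is done exactly.

**Theorem 10.** *For every $T$ of rank at most $r$ and every feasible $X^0$, Algorithm 1 stops within $(n+\|X^0\|/\delta)^{C}$ iterations. Its output is within distance $\delta$ of $T$, with all norms in the original units.*

The proof is in Appendix B.4.

## 5. Conclusion

We proved that a weighted overlapped nuclear norm has no spurious local minima with $O(rn^{d/2})$ Gaussian measurements, and that local search minimizes it efficiently. Nonconvexity therefore removes the $n^{d-1}$ barrier of the convex model.

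The analysis does not cover entry sampling, the case $w=0$, or separable penalties such as the log-sum penalty. We did not optimize the constants or the running time, and we report no experiments.

## Appendix

## A. Gaussian Estimates

We use the following consequences of Assumption 1 without comment:

$$k\le\sqrt n,\quad n\ge c_0^{-4},\quad \sqrt{nk/m}\le\varepsilon,\quad m/N\le\varepsilon^2\mu,\quad \varepsilon\mu=n^{1-d/2}+\frac{m\,n^{1/2-d}}{\sqrt k}.$$

For an operator $M$ on tensors, put

$$\mathcal Z(M)=\tfrac12A(M+M^\top)A^\top-\operatorname{tr}(M)I_m .$$

Let $\mathcal B$ be the set of $n\times n$ matrices with $\|B\|_{\rm op}\le1$ and $\|B\|^2\le k$. Consider products $B_1\otimes\dots\otimes B_d$ in which each factor is $I$ or lies in $\mathcal B$, and not all factors are $I$. Let $\mathcal M$ be their closed absolutely convex hull. Define $\mathcal M_1$ in the same way from those products that have a factor of rank at most $k$.

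**Lemma 11.** *Fix $\omega>0$, and let $c_0$ be small enough. With probability at least $1-e^{-n}$, the following hold. Below, $\Delta$ is any tensor of rank at most $2k$, $\sigma$ is any real number, $g=A\Delta+\sigma e$ and $\rho^2=\|\Delta\|^2+\sigma^2$. Primed symbols are defined in the same way.*

**(G1)** $|\langle g,g'\rangle-m(\langle\Delta,\Delta'\rangle+\sigma\sigma')|\le C\sqrt{mnk}\,\rho\rho'$.

**(G2)** *For any $z$, let $Y=A^\top z$, $\gamma=n^{d-1}\|z\|^2$ and $G_i=Y_{\langle i\rangle}Y_{\langle i\rangle}^\top$. Then*

$$\|G_i-\gamma I\|_{\rm op}\le\omega\gamma,\qquad\|G_i-\gamma I\|\le C\gamma.$$

*Let $E_i,E_j$ act on different modes. If they are symmetric and traceless, then $|\langle E_iY,E_jY\rangle|\le\omega\gamma\|E_i\|\|E_j\|$. If they are orthogonal projections of ranks $1$ and at most $n^{3/4}$, then $\|E_iE_jY\|^2\le\omega\gamma$.*

**(G3)** $\|\mathcal Z(I)\|_{\rm op}\le C\sqrt{mN}$, *and* $\|\mathcal Z(M)\|_{\rm op}\le C\varepsilon\sqrt{mN}$ *for all* $M\in\mathcal M$.

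**(G4)** $|g^\top\mathcal Z(M)g-m^2\langle\Delta,M\Delta\rangle|\le C\varepsilon m^2\rho^2$ *for all* $M\in\mathcal M_1$.

*Proof.* **Part 1: tools.** For a standard Gaussian vector $\xi$ and $t\ge1$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives

$$|\langle\xi,M\xi\rangle-\operatorname{tr}M|\le C\big(\sqrt t\,\|M\|+t\|M\|_{\rm op}\big)\tag{5}$$

with probability at least $1-2e^{-t}$.

Consider a form that is multilinear in $L=O(1)$ arguments, taken from normed spaces of total dimension $D$. Its supremum over the unit balls is at most twice its maximum over a product of $\frac1{2L}$-nets, which has $e^{CD}$ points.

A unit tensor of rank at most $4k$ is multilinear in a unit core and $d$ factors of spectral norm at most one. This costs dimension $Cnk$, because $k^d\le nk$. Such Tucker nets also appear in Mu et al. (2014). The coordinate $\sigma$ is handled by splitting $(\Delta,\sigma)=(\Delta,0)+(0,\sigma)$. For a fixed pair, $\|g\|^2/\rho^2$ is $\chi^2_m$. Polarization and a union bound now give (G1).

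**Part 2: product operators.** Say that $M=\bigotimes_iB_i$ has type $(J,p,q)$ if $B_i=I$ for $i\notin J$, and

$$\|B_i\|_{\rm op}\le1,\qquad\|B_i\|^2\le p_i,\qquad\operatorname{rank}B_i\le q_i\qquad(i\in J).$$

Here $1\le p_i\le q_i\le2n$ are integers. These $B_i$ are exactly the products $UV^\top$ with $U,V\in\mathbb R^{n\times q_i}$, $\max(\|U\|_{\rm op},\|U\|/\sqrt{p_i})\le1$ and $\|V\|_{\rm op}\le1$.

Put $\bar q=\max_iq_i$, with $\bar q=0$ if $J$ is empty. Put $\Phi=n^{d-|J|}\prod_{i\in J}p_i$, so that $\|M\|^2\le\Phi$. We claim that, for all types at once,

$$\|\mathcal Z(M)\|_{\rm op}\le C(\sqrt{u\Phi}+u),\qquad u=m+n\bar q,\tag{6}$$

$$|g^\top\mathcal Z(M)g-m^2\langle\Delta,M\Delta\rangle|\le Cm\rho^2\big(\sqrt{v\Phi}+v+\sqrt{mnk}\big),\qquad v=n(k+\bar q).\tag{7}$$

There are only $n^{O(1)}$ types, so each may be treated separately. For a fixed unit vector $z$, the tensor $A^\top z$ is standard Gaussian. So (6) follows from (5), polarization, and a net of dimension $Cu$.

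For (7), polarization and nets reduce the claim to $e^{Cnk}$ fixed pairs $(\Delta,\sigma)$, with $\rho=1$ and $\Delta$ of rank at most $4k$. For each pair, there are $e^{Cv}$ fixed operators to consider. Conditioning the Gaussian matrix $[A,e]$ on $g$ gives

$$A^\top g=\|g\|\,(\theta\Delta+\xi),\qquad \theta=\|g\|-\langle\xi,\Delta\rangle-\sigma\xi_0,$$

where $(\xi,\xi_0)$ is standard Gaussian and independent of $g$. Hence

$$g^\top\mathcal Z(M)g=\|g\|^2\Big(\theta^2\langle\Delta,M\Delta\rangle+\theta\langle\xi,(M+M^\top)\Delta\rangle+\langle\xi,M\xi\rangle-\operatorname{tr}M\Big).$$

For any constant $C'$, the following hold except with probability $e^{-C'nk}$:

- $\|g\|^2=m+O(\sqrt{mnk})$;
- $|\xi_0|\le C\sqrt{nk}$;
- $|\langle\xi,\Delta''\rangle|\le C\sqrt{nk}\,\|\Delta''\|$ for all $\Delta''$ of rank at most $4k$.

The last bound covers $\Delta$, $M\Delta$ and $M^\top\Delta$ for every product $M$. Applying (5) with $t=C'v$ to the remaining term, and taking a union bound, proves (7).

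**Part 3: summation.** Taking $J=\emptyset$ in (6) bounds $\mathcal Z(I)$. Taking $p_i=k$ and $q_i=n$ gives, for $M\in\mathcal M$,

$$\|\mathcal Z(M)\|_{\rm op}\le C\sqrt{kn^{d-1}(m+n^2)}\le C\varepsilon\sqrt{mN}.$$

This proves (G3).

The two bounds on $G_i$ follow from (6) with $J=\{i\}$ and $(p_i,q_i)=(1,1)$ or $(1,n)$. For the projections, (6) gives

$$\|E_iE_jY\|^2\le C\|z\|^2\big(n^{d-5/4}+m+n^{7/4}\big)\le\omega\gamma.$$

For the remaining claims, let $\|B\|_{\rm op}\le1$ and $\|B\|^2\le p$. Grouping the singular values of $B$ dyadically gives

$$B=\sum_{q=p,2p,4p,\dots}\sqrt{2p/q}\;B^{(q)},\qquad\|B^{(q)}\|_{\rm op}\le1,\quad\operatorname{rank}B^{(q)}\le q<2n.$$

Apply this with $p=1$ to traceless $E_i,E_j$ of unit norm. By (6),

$$\|\mathcal Z(E_iE_j)\|_{\rm op}\le C\Big(\log^2n\,\sqrt{(m+n^2)n^{d-2}}+m+n^{3/2}\Big)\le\omega n^{d-1}.$$

This completes (G2).

Finally, take a product generating $\mathcal M_1$, with $j$ factors different from $I$. Keep a factor of rank at most $k$, decompose the other $j-1$ with $p=k$, and sum (7). The terms $\sqrt{v\Phi}$ contribute at most

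$$C\sum_q\sqrt{n\bar q\,k^jn^{d-j}}.$$

- For $j=1$, there is one term, with $\bar q=k$.
- For $j=2$, the sum is geometric.
- For $j\ge3$, the sum is at most $Ckn^{d/2}\sqrt{k/n}\,\log^dn$.

In all three cases the contribution is $O(kn^{d/2})$. The terms $v$ contribute $O(n^{3/2}\sqrt k)$, and the last terms contribute $O(\sqrt{mnk})$. Each total is $O(\varepsilon m)$, which proves (G4). ∎

## B. Proofs

Throughout, $\omega$ is a sufficiently small constant depending on $d$, and $c_0$ is chosen after $\omega$.

### B.1 Proposition 4

Use the notation of (G2). By (S2), $\|Y\|\le d\sqrt n$. Hence $\operatorname{tr}G_i\le d^2n$ and $\gamma\le d^2/(1-\omega)$, which is the first claim.

Now let $s>0$. By (S1), $X_a=s_{i,a_i}Y^i_a$ for all $i$, and therefore

$$Y^i_a=\frac{Y_a}{1+\sum_{j\ne i}s_{i,a_i}/s_{j,a_j}}\tag{8}$$

whenever no ratio is $0/0$. Call a row $(i,b)$ *maximal* if $b>k$ and $s_{i,b}=s$. By (S2), such a row has $\|Y^i[i,b]\|\ge1-2/n$. Then (8) and (G2) give $\gamma\ge1/2$.

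**Part 1: an energy inequality.** Let $B_i=P_i^\perp S_i^{1/2}$. By (S2),

$$s_{i,b}\|Y^i[i,b]\|^2\ge s_{i,b}-4s/n\qquad(b>k).$$

Sum over $i$ and $b>k$, and regroup the left side by entries. An entry with all $a_i>k$ contributes $K_aY_a^2$. The other entries contribute at most $ds\sum_i\|P_iY\|^2\le Cks$ in total. Thus

$$\sum_i\|B_i\|^2\le\sum_{a:\ \min_i a_i>k}K_aY_a^2+Cks.$$

For $x_i\ge0$, the inequalities between the harmonic, geometric and arithmetic means give

$$\Big(\sum_ix_i^{-2}\Big)^{-1}\le\frac2{d^2(d-1)}\sum_{i<j}x_ix_j=\frac1{d^2}\sum_ix_i^2-\frac1{d^2(d-1)}\sum_{i<j}(x_i-x_j)^2 .$$

Apply this at every entry $a$, with $x_i$ the eigenvalue of $B_i$ at index $a_i$. We obtain

$$c\sum_{i<j}\|(B_i-B_j)Y\|^2\le\sum_i\langle B_i^2,\,G_i/d^2-I\rangle+Cks.\tag{9}$$

**Part 2: expansion.** Write $B_i=\bar x_iI+E_i$ with $E_i$ traceless. Let $x$ be the mean of the $\bar x_i$, and let $D^2=\sum_i\|B_i-xI\|^2$.

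Let $G_i^\circ$ be the traceless part of $G_i$. Since $\operatorname{tr}G_i\le d^2n$, (G2) gives

$$\langle B_i^2,\,G_i/d^2-I\rangle\le d^{-2}\langle B_i^2-x^2I,\,G_i^\circ\rangle\le C\sqrt s\,D.$$

For the left side of (9), (G2) gives

$$\|Y\|^2\ge(1-\omega)\gamma n,\qquad\|E_iY\|^2\ge(1-\omega)\gamma\|E_i\|^2,\qquad|\langle Y,E_iY\rangle|\le\omega\gamma\sqrt n\,\|E_i\|,$$

together with the bound on $\langle E_iY,E_jY\rangle$. Expanding the square yields

$$\|(B_i-B_j)Y\|^2\ge\tfrac\gamma2\big(n(\bar x_i-\bar x_j)^2+\|E_i\|^2+\|E_j\|^2\big).$$

So (9) implies $cD^2\le C\sqrt s\,D+Cks$, and hence

$$D^2\le Cks.\tag{10}$$

**Part 3: individual rows.** Call $b$ *good* in mode $j$ if $b>k$ and $|\sqrt{s_{j,b}}-x|\le\omega\sqrt s$. By (10), each mode has at most $k+Ck/\omega^2\le n^{3/4}$ other indices. By (G2), in any row of $Y$, the entries whose other $d-1$ indices are good have squared norm $(1+O(\omega))\gamma$. The remaining entries have squared norm $O(\omega)\gamma$.

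Let $s'=\min\{s,(x+\omega\sqrt s)^2\}$. Applying (8) to a maximal row gives

$$(1-2/n)^2\le\frac{(1+\omega)\gamma}{(1+(d-1)s/s')^2}+O(\omega).$$

As $\gamma\le d^2/(1-\omega)$ and $s'\le s$, this forces $\gamma=(1+O(\omega))d^2$ and $s'=(1-O(\omega))s$. Hence $x^2$ and all good scales equal $(1-O(\omega))s$.

For an arbitrary row, (S2) and (8) now give

$$w_b\ge\frac{d\,(1-O(\omega))}{1+(d-1)s_{i,b}/s}.$$

For $b>k$, this gives $s_{i,b}\ge s/2$. For $b\le k$, it gives $ws_{i,b}/s\ge(d-w-O(\omega))/(d-1)>1$. Finally, take $s_0=x^2$. Then $\sum_{b>k}(s_{i,b}-s_0)^2\le4sD^2\le Cks^2$. ∎

### B.2 Proposition 5

**Part 1: the kernel.** We first show that

$$K_1\in\frac{s_0}dI+Cs\,\mathcal M.\tag{11}$$

Since $K=\int_0^\infty\prod_ie^{-tS_i^{-1}}dt$, we have

$$K(I-\Pi)=\sum_{J\ne\emptyset}\int_0^\infty\prod_{i\in J}P_i^\perp e^{-tS_i^{-1}}\prod_{i\notin J}P_ie^{-tS_i^{-1}}\,dt.$$

Here $P_ie^{-tS_i^{-1}}\in\mathcal B$. For $b>k$,

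$$|e^{-t/s_{i,b}}-e^{-t/s_0}|\le Ce^{-t/(2s)}\,|s_{i,b}-s_0|/s.$$

So Proposition 4 gives $P_i^\perp e^{-tS_i^{-1}}\in e^{-t/s_0}I+Ce^{-t/(2s)}\mathcal B$. Expand the products and integrate. The only term with all factors equal to $I$ integrates to $(s_0/d)I$. As $\Pi\in\mathcal M$, (11) follows.

**Part 2: the residual.** Put

$$\Delta=T-X_0,\quad\rho^2=\|\Delta\|^2+\sigma^2,\quad g=A\Delta+\sigma e,\quad\beta=\lambda+\operatorname{tr}K_1,\quad\alpha=m/\beta.$$

The rank of $\Delta$ is at most $2k$, and $\beta\ge sN/(2d)$. We have $g=H(0)z$ and $H(0)=\beta I+\mathcal Z(K_1)$. By (11) and (G3),

$$\|z-g/\beta\|\le C\sqrt{m/N}\,\|z\|,\qquad H(0)\succeq\tfrac\beta2I.\tag{12}$$

Proposition 4 and (G1) now give

$$\alpha^2\rho^2\asymp m\|z\|^2\asymp k\mu,\qquad\alpha s\le Cm/N.\tag{13}$$

In particular $\rho>0$. As $k\mu=nm/N$, we also get

$$\|X_1\|^2\le Cns^2\le C\rho^2m/N\le C\varepsilon\rho^2.\tag{14}$$

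Let $\Psi=\Pi Y-\alpha\Pi\Delta$. For a unit tensor $\Delta'$ in the core, $\langle Y,\Delta'\rangle=\langle z,A\Delta'\rangle$. Using (12) and (G1),

$$\|\Psi\|\le C\|z\|\big(\sqrt{nk}+m/\sqrt N\big)\le C\varepsilon\mu\sqrt k\le Cc_0w\sqrt k.\tag{15}$$

By (S2), $\|\Pi Y\|\le dw\sqrt k$. With (13) and (15), this yields

$$\|\Pi\Delta\|^2\le C\rho^2w^2/\mu.\tag{16}$$

**Part 3: idle directions.** Let $L_i$ be the projection onto the column space of $P_iT_{\langle i\rangle}$, and let $L_i'=P_i-L_i$. Then $\operatorname{rank}L_i\le r$ and $L_i'T=0$.

Put $Z=L_i'\Pi Y=-\alpha L_i'X_0+L_i'\Psi$. On the core, $X_0=X-2sY$. Therefore

$$\|Z\|^2\le\|Z\|\|\Psi\|+2\alpha s\|Z\|^2-\alpha\sum_j\langle L_i'\Pi Y^j,X\rangle.$$

For $j\ne i$, the summand is nonnegative. Indeed, $X=S_jY^j$, and $L_i',\Pi,S_j$ are commuting positive semidefinite operators. For $j=i$, (S2) and (S3) give

$$\langle L_i'\Pi Y^i,X\rangle\ge\langle L_i'Y^i,X\rangle-\|P_iY^i\|\,\|P_i(I-\Pi)X\|\ge-Ckws.$$

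Here we used $\|P_i(I-\Pi)X\|\le s\|P_iY\|\le Cs\sqrt k$.

Since $\alpha s\le Cm/N\le Cc_0w$, we conclude from (15) that $\|Z\|^2\le Cc_0kw^2$. Also, (S3) gives

$$\|L_1\cdots L_dY\|\le\sum_i\|L_iY^i\|\le dw\sqrt r.$$

As $r\le c_0k$, these bounds combine to

$$\|\Pi Y\|^2\le\|L_1\cdots L_dY\|^2+\sum_i\|L_i'\Pi Y\|^2\le Cc_0kw^2.\tag{17}$$

Call $b\le k$ *heavy* in mode $i$ if $ws_{i,b}>C_2s$, where $C_2$ is a large constant. Every row of $(I-\Pi)X$ has norm at most $Cs$. By (S2), a heavy row of $\Pi X$ therefore has norm at least $ws_{i,b}/2$. Since $|X_a|\le s_{i,a_i}|Y_a|$, the same row of $\Pi Y$ has norm at least $w/2$. By (17), at most $k/2$ indices are heavy.

The other leading rows satisfy $\|X[i,b]\|\le ws_{i,b}\le C_2s$. The span of their basis vectors meets the range of $L_i'$ in dimension at least $k/2-r\ge r$. Moreover, $\|P_iX_1\|\le Cs\sqrt k$. Hence, for each $q\le r$, there is a projection $\Theta\preceq P_i$ of rank $q$ with

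$$\Theta T=0,\qquad\|\Theta X_0\|\le Cs\sqrt k.\tag{18}$$

**Part 4: curvature.** Fix a mode $i$. Let $v_1,\dots,v_q$ be an orthonormal basis of the column space of $P_i^\perp T_{\langle i\rangle}$. Let $f_1,\dots,f_q$ be an orthonormal basis of the range of $\Theta$ in (18). Set

$$\Omega=\sum_j(v_jf_j^\top-f_jv_j^\top),\qquad Q=-\Omega^2=\Theta+\sum_jv_jv_j^\top,\qquad M=\Omega K_1\Omega^\top-QK_1.$$

At $t=0$, we have

$$\dot g=-A\Omega X_0,\qquad\ddot g=A\Theta X_0,\qquad\dot K_1=\Omega K_1-K_1\Omega,\qquad\ddot K_1=M+M^\top.$$

Both $\dot K_1$ and $M$ are traceless. Differentiating $h=g^\top H^{-1}g$ twice gives

$$\tfrac12h''(0)=\langle Y,\Theta X_0\rangle+\big\|H(0)^{-1/2}\big(\dot g-\mathcal Z(\dot K_1)z\big)\big\|^2-z^\top\mathcal Z(M)z.\tag{19}$$

The maps $B\mapsto\Omega B-B\Omega$ and $B\mapsto\Omega B\Omega^\top-QB$ annihilate $I$. They send a contraction to a matrix of rank at most $4r\le k$ and spectral norm at most $2$. By (11), both $\dot K_1$ and $M$ lie in $Cs\,\mathcal M_1\subset Cs\,\mathcal M$. We now bound the three terms of (19).

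*First term.* As $\Theta\Pi Y=-\alpha\Theta X_0+\Theta\Psi$, (15) and (18) give

$$\langle Y,\Theta X_0\rangle\le\|\Psi\|\,\|\Theta X_0\|\le C\varepsilon k\mu s.$$

*Second term.* The tensor $\Omega X_0$ has rank at most $k$ and norm $\|\Theta X_0\|$. By (G1), (G3), (12), (13) and (18), this term is at most

$$\frac C{sN}\big(mks^2+s^2\varepsilon^2mN\|z\|^2\big)\le C\varepsilon k\mu s.$$

*Third term.* By (12) and (G3), replacing $z$ with $g/\beta$ changes it by at most $Cs\varepsilon m\|z\|^2$. Then (G4) and (13) give

$$z^\top\mathcal Z(M)z\ge\alpha^2\langle\Delta,M\Delta\rangle-C\varepsilon k\mu s.$$

It remains to bound $\langle\Delta,M\Delta\rangle$ from below. Let $W=P_i^\perp T=P_i^\perp\Delta$, and let $W'=(\sum_jf_jv_j^\top)W$. The operator $K_1$ is positive and commutes with $P_i$. Also $P_i\Omega^\top\Delta=W'$, $Q\Delta=W-\Theta X_0$, and $K_1=2sI$ on the core. Thus

$$\langle\Delta,M\Delta\rangle\ge\langle W',K_1W'\rangle-\langle W,K_1W\rangle-2s\|\Theta X_0\|^2.$$

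Fix all indices other than the $i$th. The corresponding fibers of $W$ and $W'$ have equal norms. The fiber of $W'$ is supported on $b\le k$, and that of $W$ on $b>k$. We compare the values of $K_1$ on these two ranges.

- If all fixed indices are at most $k$, then $K_1$ equals $2s$ on the first range and is at most $s$ on the second.
- Otherwise, $\ell=\sum_{j\ne i}1/s_{j,a_j}$ is at most $2d/s$. By Proposition 4, the gap is at least $(\ell+w/s)^{-1}-(\ell+1/s)^{-1}\ge cs$.

Hence $\langle\Delta,M\Delta\rangle\ge cs\|P_i^\perp T\|^2-Cks^3$. By (13), $\alpha^2ks^3\le C\varepsilon k\mu s$. Substituting into (19),

$$\tfrac12h''(0)\le k\mu s\Big(C\varepsilon-c\,\frac{\|P_i^\perp T\|^2}{\rho^2}\Big).\tag{20}$$

**Part 5: conclusion.** If (b) fails, then (20) gives $\|P_i^\perp T\|^2\le C\varepsilon\rho^2$ for every $i$. With (16),

$$\|\Delta\|^2\le\|\Pi\Delta\|^2+\sum_i\|P_i^\perp T\|^2\le C(\varepsilon+w^2/\mu)\rho^2\le\rho^2/2.$$

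Thus $0<\rho^2\le2\sigma^2$. Since $X-T=X_1-\Delta$, (14) gives (a). ∎

### B.3 Proposition 9

For projections $P=(P_i)$ of rank $k$, let $D_i=I-(1-w)P_i$ and

$$R_P(X)=\sum_i\|D_iX_{\langle i\rangle}\|_*,\qquad f(P)=\min_{AX=y}R_P(X).$$

We obtain the critical point by *maximizing* $f$.

**Part 1: the maximum is large.** Choose $P$ with $P_iT=0$ for all $i$, and let $Y=A^\top y$. By (G1), $\|y\|\asymp\sqrt m\,\|T\|$ and $\|\Pi Y\|\le C\sqrt{nk}\,\|y\|$. By (G2), $\|Y_{\langle i\rangle}\|_{\rm op}\le2n^{(d-1)/2}\|y\|$.

Use the decomposition $I=\Pi+\sum_iP_1\cdots P_{i-1}P_i^\perp$ and the bound $\|X\|\le R_P(X)/w$. Every feasible $X$ then satisfies

$$\|y\|^2=\langle Y,X\rangle\le C\|y\|\big(n^{(d-1)/2}+\sqrt{nk}/w\big)R_P(X).$$

Since $w\ge n^{1-d/2}$, we get

$$\max f\ge c\sqrt\mu\,\|T\|\ge2dw\|T\|=2R(T).$$

**Part 2: a maximizer is stationary.** For $\eta>0$, replace each nuclear norm in $R_P$ by $\operatorname{tr}V_i$, where

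$$V_i=\big(D_iX_{\langle i\rangle}X_{\langle i\rangle}^\top D_i+\eta^2I\big)^{1/2}.$$

The inner objective is now smooth and strictly convex. By Danskin's theorem, the smoothed $f$ is differentiable. Its gradient in $D_i$ is the symmetric part of $(V_i-\eta^2V_i^{-1})D_i^{-1}$.

At a maximizing $P$, the off-diagonal block of this gradient with respect to $P_i$ vanishes. That block is $(1+1/w)/2$ times the corresponding block of $V_i-\eta^2V_i^{-1}$. The map $x\mapsto x-\eta^2/x$ is injective on $(0,\infty)$, so $P_i$ commutes with $V_i$. Hence it commutes with $X_{\langle i\rangle}X_{\langle i\rangle}^\top$.

Smoothing changes the objective by at most $dn\eta$, and the minimizers stay bounded. Letting $\eta\to0$ along a subsequence gives $P$ and $X$ with the same commutation property and $R_P(X)=f(P)=\max f$.

Choose joint eigenbases whose first $k$ vectors span the ranges of the $P_i$. On feasible tensors $F_O\ge R_P$, with equality at $X$. So Lemma 3 applies.

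If $s=0$, then $X=\Pi X$, and (G1) gives $X=T$. In that case $\max f=R(T)$, which contradicts Part 1. Hence $s>0$. By Proposition 4, the unfoldings have full rank, and $P_i$ projects onto the $k$ leading singular vectors with a strict gap. Therefore $R$ is smooth near $X$, and $R(X)=F_O(X)=\max f\ge2R(T)$. Since $F\le F_O$ with equality at $X$, their gradients along $\ker A$ agree, and $X$ is critical. ∎

### B.4 Theorem 10

We work in the rescaled units. We show that every iteration that does not stop decreases $R_1$ by an inverse power of $\Lambda$.

As long as $R_1$ has not increased, $w\|X'\|\le R_1(X^0)\le dn\Lambda$. So all scales lie in $[1,\Lambda^C]$, where $C$ does not depend on $C_1$. By (G3), $\frac N2I\preceq AA^\top\preceq2NI$.

Let $\mathcal Q$ be the right side of (2) with $\eta=1$. Then $\mathcal Q(X')=R_1(X')$, and $X$ minimizes $\mathcal Q$ over the feasible set. Hence

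$$R_1(X)\le\mathcal Q(X)=R_1(X')-\tfrac12\langle X-X',K^{-1}(X-X')\rangle.$$

So step 3 decreases $R_1$ by at least $\Lambda^{-C}\zeta^2$.

Suppose that step 4 is reached, and put $Y^i=S_i^{-1}X$. Then (S1) holds, and $\|Y^i-S_i^{-1}X'\|\le\zeta$. In mode $i$, the rows of $S_i^{-1}X'$ are orthogonal, with norms

$$(w_b^2-s_{i,b}^{-2})^{1/2}\le w_b-\Lambda^{-C}.$$

Moreover, $S_i^{-1}X'_{\langle i\rangle}X'^{\top}_{\langle i\rangle}\succeq0$, $\;\|X'[i,b]\|\ge w_bs_{i,b}-1$, and $s>n$. For large $C_1$, (S2) and (S3) follow.

Since $\sigma=0$, Proposition 5(b) holds. The chosen $\Omega$ therefore has $h''(0)\le-\Lambda^{-C}$. We have $H(t)\succeq\frac s{2d}AA^\top\succeq I$. The functions $g$, $H$ and their first three derivatives are bounded by $\Lambda^C$. Hence $|h'''|\le\Lambda^C$. For large $C_1$, Taylor's theorem gives

$$\min\{h(\zeta),h(-\zeta)\}\le h(0)-\Lambda^{-C}\zeta^2.$$

By (2) and (3), $R_1(X(t))\le\mathcal Q(X)+\frac12(h(t)-h(0))$. So step 4 also decreases $R_1$ by at least $\Lambda^{-C}\zeta^2$. As $0\le R_1\le dn\Lambda$, the algorithm stops after $\Lambda^{O(1)}$ iterations.

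At termination, $\|X'-\Pi X'\|\le\sqrt d\,n^{3/2}$, and $A(\Pi X'-T)=-A(X'-\Pi X')$. By (G1),

$$\|X'-T\|\le C\sqrt{N/m}\;n^{3/2}\le n^{d+2}.$$

This is $\delta$ in the original units. ∎
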